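\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf The Shortest Memory for Local Stability of Fictitious Play\\ with a Common Time-Invariant Frequency Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Alpcan and Ba\c{s}ar studied two-action security games in which each player estimates the other's strategy by exponential smoothing. By their theorem, local stability of the mean dynamic requires a memory (mean age of the observations) of at least $(1+K)/2$, where $K$ is the loop gain at the equilibrium. We determine how far this can be improved when the players use any common time-invariant weighted average, tuned to $K$. The shortest locally stabilizing memory is $(1+o(1))(\log K)^2/\pi^3$ as $K\to\infty$. It rises to order $\sqrt K$ if the weights must decrease with age, or must also serve all smaller gains. In general finite games with a small entropy weight $\tau$, it has order $\log^2(1/\tau)$ near any completely mixed equilibrium whose limiting Jacobian has no eigenvalue in $[0,\infty)$. For the security games we also treat sampled actions and an empty initial history. There, memory $O(\log N\,\log^2(1/\tau))$ keeps play near the equilibrium, after a transient, up to round $N$ with high probability.
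\end{abstract}

\section{Introduction}

An Attacker and a Defender who do not know each other's payoffs can try to reach an equilibrium by fictitious play (FP). Each estimates the opponent's mixed strategy from past actions and plays a smoothed best response. Nguyen, Alpcan and Ba\c{s}ar \cite{nab} proposed to make the estimate time-invariant, so that no common clock is needed. They used exponential smoothing with step size $\eta$. For two-action games they found the local stability threshold $\eta=2/(1+K)$, where $K$ is the product of the absolute slopes of the two best responses at the equilibrium.

This threshold is restrictive. If both entropy weights equal $\tau$, then $K$ has order $\tau^{-2}$ as $\tau\to0$. The observations in the estimate have mean age $1/\eta$, so nearly rational players must rely on very old data. We ask how much of this cost is due to time invariance, and how much to the choice of exponential weights.

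We allow any nonnegative weights that sum to one, the same for both players, and call their mean lag the \emph{memory}. Let $m^*$ be the infimum of the memory over the weights that make the mean dynamic locally asymptotically stable. Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{main}
\frac{\log^2(64K)}{\pi^3}-\frac1\pi\le m^*\le(1+o(1))\frac{\log^2K}{\pi^3},
\end{equation}
the first inequality for all $K\ge1$ and the second as $K\to\infty$. Thus a memory of $m$ rounds can stabilize a gain of $\exp((\pi^{3/2}+o(1))\sqrt m)$ and no more, compared with $2m-1$ for exponential smoothing. The weights that achieve this depend on $K$ and are not monotone. Both features are necessary.

Learning rules with additional linear dynamics go back at least to the derivative action of Shamma and Arslan \cite{sa}. The equilibria that such rules can or cannot stabilize are studied in \cite{ts1,ts2,ags}. The shortest common memory for the present games that we know from the literature has order $\sqrt K$. It is implicit in the optimistic method of Cen, Wei and Chi \cite{cwc}, which converges globally. Closest in method is the work of Dmitrishin et al.\ \cite{dhkks}, who stabilize fixed points by averaging past states and optimize the window length for an interval of real multipliers. Solyanik \cite{sol} studies the related problem with complex weights. The translation of stability into values omitted by an analytic function is classical in gain margin problems \cite{tan,wcjg}, and functions that omit two values are used in simultaneous stabilization \cite{blo}. To our knowledge, (\ref{main}) is new. Its main difficulty is to reach the sharp constant with nonnegative weights.

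Section \ref{sec:model} describes the game and the update. Section \ref{sec:analysis} proves (\ref{main}) and treats restricted weights. Section \ref{sec:general} considers more players and actions, and Section \ref{sec:sampled} considers sampled actions. Section \ref{sec:concl} concludes.

\section{Fictitious Play with General Time-Invariant Frequency Update}\label{sec:model}

\subsection{Static Games}

Each player $i=1,2$ has two actions. We identify a mixed strategy with the probability of the first action, so that a pure action is a number $v_i\in\{0,1\}$. The payoff assumption of \cite{nab} is equivalent to the following.

\begin{assumption}\label{as}
There are $A,B>0$ and $p^*\in(0,1)^2$ such that the payoff advantage of the first action is $-A(r_2-p_2^*)$ for player 1 against $r_2$, and $B(r_1-p_1^*)$ for player 2 against $r_1$.
\end{assumption}

Let $\sigma(y)=1/(1+e^{-y})$. With entropy weights $\tau_1,\tau_2>0$, the best response mapping is
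\[
\beta(r)=\Big(\sigma\Big(\frac{A(p_2^*-r_2)}{\tau_1}\Big),\ \sigma\Big(\frac{B(r_1-p_1^*)}{\tau_2}\Big)\Big).
\]
It has a unique fixed point $\bar p$ \cite{nab}. The Jacobian $J=D\beta(\bar p)$ has eigenvalues $\pm i\kappa$, where
\[
\kappa^2=K=\frac{AB}{\tau_1\tau_2}\,\bar p_1(1-\bar p_1)\bar p_2(1-\bar p_2).
\]
We call $K$ the \emph{gain} of the game.

\subsection{Kernels and Memory}

A \emph{kernel} is a sequence $w=(w_j)_{j\ge1}$ with $w_j\ge0$ and $\sum w_j=1$. The estimated frequencies at time $k$ are $r(k)=\sum_{j\ge1}w_jv(k-j)$. The generating function and the memory of the kernel are
\[
W(z)=\sum_{j\ge1}w_jz^j,\qquad m=\sum_{j\ge1}jw_j.
\]
The update of \cite{nab} is $w_j=\eta(1-\eta)^{j-1}$, with $m=1/\eta$. Replacing actions by mixed strategies gives the mean dynamic
\begin{equation}\label{mean}
p(k)=\beta\Big(\sum_{j\ge1}w_jp(k-j)\Big),\qquad k\ge0 .
\end{equation}
The kernel \emph{stabilizes} $\bar p$ if for each $\epsilon>0$ there is $\delta>0$ such that $\sup_{k<0}|p(k)-\bar p|<\delta$ implies $\sup_{k\ge0}|p(k)-\bar p|<\epsilon$ and $p(k)\to\bar p$.

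We use two elementary facts. First, Jensen's inequality gives
\begin{equation}\label{jensen}
W(e^{-s})\ge e^{-ms},\qquad s>0 .
\end{equation}
Second, let $F\ne0$ be a power series with nonnegative coefficients and $F(0)=0$. If $0<F(\rho)<\infty$ with $\rho>0$, then $F(\rho z)/F(\rho)$ generates a kernel, which we call a \emph{dilation} of $F$. Its memory $\rho F'(\rho)/F(\rho)$ is nondecreasing in $\rho$, since the derivative with respect to $\log\rho$ is a variance.

\section{Analysis}\label{sec:analysis}

\subsection{Stability and Omitted Values}

We include a proof of the linearization principle because kernels may have infinite support. Throughout, $c$ and $C$ are positive constants that may change between occurrences.

\begin{proposition}\label{prop:lin}
Let $\bar p$ be an interior fixed point of a smooth self-map $\beta$ of a product of simplices, with Jacobian $J$. Consider the condition that $\mu W(z)\ne1$ for every eigenvalue $\mu$ of $J$. If it holds for all $|z|\le1$, then $w$ stabilizes $\bar p$. If $w$ stabilizes $\bar p$, then it holds for all $|z|<1$.
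\end{proposition}

\begin{proof}
With $x=p-\bar p$, the dynamic is $x=Jw*x+n(w*x)$, where $n(x)=O(|x|^2)$ and $Dn(x)=O(|x|)$. Let $R$ be the coefficient sequence of $(I-W(z)J)^{-1}$.

Suppose the condition holds on the closed disc. Then $R$ is summable by Wiener's lemma. Put $\phi(k)=\sum_{j>k}w_jx(k-j)$, so that $|\phi|\le\delta$ and $\phi(k)\to0$. For $k\ge0$,
\[
x(k)=\sum_{j=0}^kR_{k-j}\big[J\phi(j)+n((w*x)(j))\big].
\]
The right side involves only values of $x$ before time $k$. For small $\delta$, induction gives $|x(k)|\le C\delta$. Then $\ell=\limsup|x(k)|$ satisfies $\ell\le C\delta$ and $\ell\le C\ell^2$, so $\ell=0$.

Suppose instead that $\det(I-WJ)$ vanishes in the open disc. Let $z_0$ be a zero of least modulus $\varrho\in(0,1)$, and choose a null vector $\xi$ with $\re\xi\ne0$. Then $x_0(k)=\re(z_0^{-k}\xi)$ solves the linear equation on $k\le0$. Give sequences on $k\le0$ the norm $\sup\varrho^{2k}|y(k)|$. Convolution with $R$ is bounded in this norm, since $\sum|R_j|\varrho^{2j}<\infty$. For small $\epsilon$, the map
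\[
y\mapsto R*n(w*(\epsilon x_0+y))
\]
is therefore a contraction on a ball of radius $O(\epsilon^2)$. Its fixed point gives a solution $x=\epsilon x_0+y$ with $x(0)\ne0$ and $x(k)\to0$ as $k\to-\infty$. Time shifts of this solution contradict stability.
\end{proof}

Under Assumption \ref{as}, the condition says that $\kappa W$ omits the two values $\pm i$.

\subsection{The Modular Function}

We use three classical facts about the modular function $\lambda$ \cite{neh}. It is a covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$. It satisfies $\lambda(1+i)=-1$. For $\re t>0$ and $x=e^{-\pi t}$,
\[
-\lambda(1+it)=16x\prod_{n\ge1}\Big(\frac{1+x^{2n}}{1-x^{2n-1}}\Big)^8 .
\]
Taking logarithms gives $-\lambda(1+it)=e^{-2G(t)}$, where
\begin{equation}\label{G}
G(t)=\frac{\pi t}2-\log4-4\sum_{b\ge1}\frac{x^b}{b\,(1+(-x)^b)} .
\end{equation}
In particular $G(1)=0$, and
\begin{equation}\label{Gp}
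G'(t)=\frac\pi2+4\pi\sum_{b\ge1}\frac{x^b}{(1+(-x)^b)^2}.
\end{equation}
By Euler's identity $\prod(1+x^{2n})=\prod(1-x^{4n-2})^{-1}$, the sum in (\ref{G}) is a power series in $x$ with nonnegative coefficients. Hence
\begin{equation}\label{reG}
\re G(t)\ge G(\re t).
\end{equation}

Put $\Psi=\sinh G$. Since $\lambda\ne1$, we have $\cosh G\ne0$, so $\Psi$ omits $\pm i$. For each $\delta>0$, uniformly on $\re t\ge\delta$,
\begin{equation}\label{Psi}
\Psi(t)=\tfrac18e^{\pi t/2}+O(1),\qquad|\Psi(t)\mp i|\ge c .
\end{equation}
The first estimate follows from (\ref{G}). The second follows from the first by compactness, since $\Psi$ has period $4i$.

The next proposition lets us turn $\Psi$ into weights. Its proof uses the classical relation between Taylor coefficients of Eisenstein series at complex multiplication points and Hecke $L$-series; see \cite{zag}.

\begin{proposition}\label{prop:pos}
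The function $\Phi(z)=\Psi\big(\frac{1+z}{1-z}\big)$ has nonnegative Taylor coefficients, with $\Phi(0)=0$ and $\Phi'(0)>0$.
\end{proposition}

\begin{proof}
Let $t=(1+z)/(1-z)$ and $g(z)=G(t)$. We have $\Phi=\sinh g$, $g(0)=0$ and $g'(0)>0$. It suffices to show that $g'$ has nonnegative coefficients.

For a Gaussian integer $\alpha=a+ib$, put $\chi(\alpha)=((-1)^b-(-1)^a)/2$. This equals $1$ if $\alpha\equiv1$ modulo $2$, equals $-1$ if $\alpha\equiv i$, and is zero otherwise. It is thus completely multiplicative. For $0<s\le1$ and $|z|<1$, define the absolutely convergent series
\[
E_s(z)=\sum_{\alpha\ne0}\frac{\chi(\alpha)}{|\alpha|^{2s}(\alpha-\bar\alpha z)^2}.
\]
Its coefficient of $z^{n-1}$ is $n\sum\chi_n(\alpha)|\alpha|^{-2-2s}$, where $\chi_n(\alpha)=\chi(\alpha)(\bar\alpha/\alpha)^n$. Since $\chi_n(i)=(-1)^{n+1}$, the coefficient vanishes for even $n$. For odd $n$, unique factorization shows that it equals
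\[
4n\prod_{\varpi}\big(1-\chi_n(\varpi)|\varpi|^{-2-2s}\big)^{-1},
\]
where $\varpi$ runs over the Gaussian primes up to units. Conjugate primes give conjugate factors. A prime associated with its own conjugate gives a positive factor. So $E_s$ has nonnegative coefficients.

Now group the terms in blocks $(a,b)\in\{2j,2j+1\}\times\{2l,2l+1\}$. In each block $\chi$ takes each of the values $1$ and $-1$ once. By the mean value theorem, the block sum is $O((1+|j|+|l|)^{-3})$, uniformly for $0\le s\le1$ and for $z$ in compact subsets of the disc. Hence $E_s$ converges locally uniformly, as $s\to0$, to the block sum $E_0$. The coefficients of $E_0$ are nonnegative too.

We evaluate $E_0$ by summing over $a$ first. We have $\alpha-\bar\alpha z=(1-z)(a+ibt)$. For even $b$ only odd $a$ contribute, and for odd $b$ only even $a$ contribute. In both cases the identity $\sum_j(j+y)^{-2}=\pi^2/\sin^2\pi y$ gives
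\[
\sum_{a:\,\alpha\ne0}\frac{\chi(a+ib)}{(a+ibt)^2}=\frac{\pi^2x^{|b|}}{(1+(-x)^{|b|})^2}.
\]
Summing over $b$ and comparing with (\ref{Gp}), we find $(1-z)^2E_0=\frac\pi2G'(t)$. Therefore $g'=\frac4\pi E_0$.
\end{proof}

\subsection{A Lower Bound on the Memory}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as} with $K\ge1$, every kernel that stabilizes $\bar p$ satisfies
\[
m\ge\frac{\log^2(64K)}{\pi^3}-\frac1\pi .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:lin}, $F=\kappa W$ omits $\pm i$ in the open disc. So $u=\log(F+\sqrt{1+F^2})$ has an analytic branch with $u(0)=0$. It satisfies $\sinh u=F$ and $\cosh u\ne0$. The function $-e^{-2u}$ omits $0$ and $1$, and lifts through $\lambda$. This gives an analytic $T$ with
\begin{equation}\label{lift}
\re T>0,\quad T(0)=1,\quad u=G\circ T,\quad \kappa W=\Psi\circ T .
\end{equation}
The coefficients of $T$ are real, because those of $u$ are real, $G$ is real on the positive axis, and $G'(1)\ne0$.

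The function $\Psi$ increases on $(0,\infty)$. Define $t_*>1$ by $\Psi(t_*)=\kappa$. By (\ref{reG}),
\[
\Psi(\re T)\le\sinh(\re u)\le|\sinh u|\le\kappa .
\]
Thus $\re T/t_*$ is the Poisson integral of a function with values in $[0,1]$ and mean $1/t_*$. At a point $r\in(0,1)$ the Poisson kernel decreases in $|\theta|$. The integral is therefore largest for the indicator of $|\theta|\le\pi/t_*$, and so
\[
1-\frac{T(r)}{t_*}\ge\frac1\pi\int_{\pi/t_*}^\pi\frac{1-r^2}{|e^{i\theta}-r|^2}\,d\theta .
\]
On $(1,\infty)$ we have $(\log\Psi)'=G'\coth G\ge\pi/2$. Since $1<T(r)<t_*$, it follows that
\[
-\log W(r)\ge\frac\pi2\,(t_*-T(r)).
\]
Divide by $1-r$ and let $r\to1$. The result is
\[
m\ge\frac{t_*}2\cot\frac\pi{2t_*}\ge\frac{t_*^2-1}\pi .
\]
The last step uses $y\cot y\ge1-4y^2/\pi^2$ on $(0,\pi/2]$, which holds because $y\cot y$ is concave in $y^2$. Finally, (\ref{G}) gives $2\kappa\le e^{G(t_*)}\le e^{\pi t_*/2}/4$, that is, $\pi t_*\ge\log(64K)$.
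\end{proof}

\subsection{A Kernel that Attains the Bound}

The preceding proof suggests taking $\re T$ to be a multiple of the harmonic measure of an arc. The coefficients of $\Psi\circ T$ then need not be nonnegative. We show that, after a small change in $T$, they are positive up to a lag beyond the mean. We then repair the tail.

\begin{theorem}\label{thm:upper}
For each $K$ there is a kernel, depending only on $K$, that stabilizes $\bar p$ in every game of gain $K$ satisfying Assumption \ref{as}, and whose memory is $(1+o(1))\pi^{-3}\log^2K$ as $K\to\infty$.
\end{theorem}

\begin{proof}
For every $K$, the dilation of $\Phi$ with $\Phi(\rho)=\kappa$ is stabilizing. So we need only consider large $K$.

Fix $\delta\in(0,1/2)$ and let $\gamma>0$ be small. Constants may depend on $\delta$ but not on $\gamma$. Define
\begin{align*}
H(z)&=\frac1{2\gamma}\int_{-\gamma}^\gamma\frac{1+ze^{i\phi}}{1-ze^{i\phi}}\,d\phi
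=1+2\sum_{n\ge1}\frac{\sin n\gamma}{n\gamma}z^n,\\
T&=\delta+(1-\delta)H,\qquad F=\Psi\circ T=\sum_{n\ge1}f_nz^n .
\end{align*}
The $f_n$ are real. Put $\psi(s)=\frac\pi2T(e^{-s})$ for $\re s>0$. Since $\re T\ge\delta$, (\ref{Psi}) gives
\begin{equation}\label{Fpsi}
F(e^{-s})=\tfrac18e^{\psi(s)}+O(1),\qquad|F\mp i|\ge c .
\end{equation}

Let $a=\pi(1-\delta)$. The function $\coth(\zeta/2)-2/\zeta$ is analytic for $|\zeta|<2\pi$. Hence, for real $0<s\le1$,
\begin{align}
\psi(s)&=\frac a\gamma\arctan\frac\gamma s+O(1),\nonumber\\
-\psi'(s)&=\frac a{s^2+\gamma^2}+O(1),\label{psi}\\
\psi''(s)&=\frac{2as}{(s^2+\gamma^2)^2}+O(1).\nonumber
\end{align}
For small $s\ge\delta\gamma$ it follows that $\psi(s)\ge c/s$ and $cs^{-3}\le\psi''(s)\le Cs^{-3}$. The coefficients of $H$ are at most $2$ in modulus, so $|\psi'''(s+i\theta)|\le Cs^{-4}$.

Moreover, $\re\psi(s+i\theta)$ is even in $\theta$ and nonincreasing on $[0,\pi]$. Indeed, its derivative is a positive multiple of $P(\theta+\gamma)-P(\theta-\gamma)$, where $P$ is the Poisson kernel, and $\cos(\theta+\gamma)\le\cos(\theta-\gamma)$.

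\emph{Step 1: the initial coefficients.} Let $N=-\psi'(\delta\gamma)$, which has order $\gamma^{-2}$. We claim that, for small $\gamma$, $f_n>0$ whenever $1\le n\le N$.

Suppose that $n=-\psi'(s)$ for a small $s\ge\delta\gamma$. Cauchy's formula and (\ref{Fpsi}) give
\[
\frac{16\pi f_n}{e^{ns+\psi(s)}}=\int_{-\pi}^\pi e^{\psi(s+i\theta)-\psi(s)+in\theta}d\theta+O(e^{-c/s}).
\]
We estimate the integral by Hayman's saddle point method \cite{hay}. For $|\theta|\le s^{7/5}$ the exponent is $-\psi''(s)\theta^2/2+O(s^{1/5})$. This range contributes
\[
(1+o(1))\sqrt{2\pi/\psi''(s)},
\]
which has order $s^{3/2}$. Here $o(1)$ tends to zero with $s$, uniformly in $\gamma\le s/\delta$. By monotonicity, the integrand has modulus at most $\exp(-cs^{-1/5})$ on the remaining range. So there is $s_0>0$, independent of $\gamma$, such that $f_n>0$ if $\delta\gamma\le s\le s_0$. By (\ref{psi}) and the intermediate value theorem, this covers $n_0\le n\le N$, with $n_0$ independent of $\gamma$.

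As $\gamma\to0$, $F$ converges locally uniformly to
\[
\Phi\Big(\frac{(1-\delta)z}{1-\delta z}\Big).
\]
By Proposition \ref{prop:pos}, the $n$th coefficient of this limit is at least $\Phi'(0)(1-\delta)\delta^{n-1}>0$. This covers the finitely many $n<n_0$.

\emph{Step 2: the tail.} Let $\tilde F(z)=F(e^{-2\delta\gamma}z)$, with coefficients $\tilde f_n$. Put $S=\tilde F(1)$, so that $S\ge ce^{\psi(2\delta\gamma)}$. Cauchy's estimate for $F$ on $|z|=e^{-\delta\gamma}$ gives $|\tilde f_n|\le Ce^{\psi(\delta\gamma)-\delta\gamma n}$. The lower bound on $\psi''$ gives
\[
\psi(2\delta\gamma)\ge\psi(\delta\gamma)-\delta\gamma N+c/\gamma .
\]
Together these imply
\begin{equation}\label{tail}
|\tilde f_n|\le CSe^{-c/\gamma}e^{-\delta\gamma(n-N)} .
\end{equation}
Now set
\[
\hat F=Q\tilde F,\qquad Q(z)=1+\frac{\gamma^3}{1-e^{-\gamma^2}z}.
\]
The coefficients of $\hat F$ are
\[
\hat f_n=\tilde f_n+\gamma^3e^{-\gamma^2n}\sum_{j\le n}\tilde f_je^{\gamma^2j}.
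\]
They are positive for $1\le n\le N$ by Step 1. Since $\gamma^2N=O(1)$, (\ref{tail}) shows that $\sum_{j>N}|\tilde f_j|e^{\gamma^2j}=o(S)$. In particular $\sum_{j\le N}\tilde f_j=S-o(S)$. For $n>N$, the sum in $\hat f_n$ is therefore at least $S/2$, and
\[
\hat f_n/S\ge c\gamma^3e^{-\gamma^2(n-N)}-Ce^{-c/\gamma}e^{-\delta\gamma(n-N)} .
\]
For small $\gamma$ this is positive for all $n>N$. On the closed disc, $Q=1+O(\gamma)$. By (\ref{Fpsi}), $\hat F$ omits $\pm i$ there.

\emph{Step 3: the memory.} We have $Q'(1)=O(1/\gamma)$, and $(\log\Psi)'(t)\to\pi/2$ as $t\to\infty$. So (\ref{Fpsi}) and (\ref{psi}) give
\begin{align*}
\log\hat F(1)&=\frac a\gamma\arctan\frac1{2\delta}+O(1),\\
\hat F'(1)/\hat F(1)&\le(1+o(1))\,a/\gamma^2 .
\end{align*}
Choose $\gamma$ so that $\frac a\gamma\arctan\frac1{2\delta}=\log\kappa+C$, with $C$ large enough to ensure $\hat F(1)\ge\kappa$. Take the dilation with $\hat F(\rho)=\kappa$, where $\rho\le1$. It stabilizes $\bar p$ by Proposition \ref{prop:lin}, and
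\[
m\le(1+o(1))\,\frac{\log^2K}{4\pi(1-\delta)\arctan^2(1/(2\delta))}.
\]
The denominator tends to $\pi^3$ as $\delta\to0$. Letting $\delta$ decrease slowly with $K$, and using Theorem \ref{thm:lower}, completes the proof.
\end{proof}

\begin{remark}
The kernel may be taken finitely supported. Truncating it far enough out and renormalizing preserves the condition on the closed disc and does not increase $m$.
\end{remark}

\begin{remark}
As in \cite{nab}, both players use the same update, and Theorem \ref{thm:lower} needs this. With two kernels the condition becomes $KW_1W_2\ne-1$. It is met by $W_1=z$ and $W_2=((1+K)^{z^2}-1)/(Kz)$, whose memories are $O(\log K)$.
\end{remark}

\subsection{Monotone Weights and Unknown Gain}

Exponential smoothing favors recent actions, and it remains stable when the gain is lowered. Keeping either property forces a polynomial memory. The argument for (b) below is the gain margin argument of \cite{tan}, and the example is an optimistic update of the kind used in \cite{cwc}.

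\begin{proposition}\label{prop:sqrt}
Consider games satisfying Assumption \ref{as}. A kernel has $m\ge\sqrt K/9$ if (a) it is nonincreasing and stabilizes a game of gain $K$, or (b) it stabilizes all games of gain at most $K$. Some kernel with $m\le1+2\sqrt K$ has both properties.
\end{proposition}

\begin{proof}
In case (a), Schwarz's lemma gives $|T'(0)|\le2$ in (\ref{lift}). So $\kappa w_1\le2G'(1)<4.5$, by (\ref{Gp}). Since $w_j\le w_1$,
\[
m\ge\sum_{n\ge0}\max(1-nw_1,0)\ge\frac1{2w_1}\ge\frac\kappa9 .
\]
In case (b), $\kappa W$ omits the rays $\pm i[1,\infty)$. The function $2z/(1-z^2)$ maps the disc conformally onto their complement. Schwarz's lemma gives $\kappa W(e^{-s})\le1/\sinh s\le1/s$. Taking $s=1/m$ in (\ref{jensen}) yields $m\ge\kappa/e$.

For the example, let $F=\frac12(z+z/(1-z))$, whose coefficients are nonincreasing. In the disc, $\re(z/(1-z))>-1/2$. If $\re F=0$, then $\re z<1/2$, so $|z|<|1-z|$ and $|F|<1$. Thus $F$ omits both rays. Its dilation with $F(\rho)=\kappa$ has $m\le1/(1-\rho)\le1+2\kappa$.
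\end{proof}

\section{More Players and Actions}\label{sec:general}

Consider any finite game. In this section mixed strategies are probability vectors, and $U_i(r_{-i})$ is the vector of expected payoffs of player $i$. All players use the same kernel, and $\beta_i^\tau(r)$ is the soft-max of $U_i(r_{-i})/\tau$.

Let $p^*$ be a completely mixed Nash equilibrium of the game without entropy terms. Let $J_0$ be the operator, on the tangent space of the product of simplices, with blocks
\[
(\operatorname{diag}p_i^*-p_i^*p_i^{*T})\,D_jU_i(p^*).
\]
Suppose that $J_0$ is invertible. A fixed point of $\beta^\tau$ is a profile at which each vector $U_i-\tau\log p_i$ has equal entries. The implicit function theorem gives a branch of such points $\bar p^\tau=p^*+O(\tau)$. Along it, $J_\tau:=\tau D\beta^\tau(\bar p^\tau)$ tends to $J_0$.

\begin{theorem}\label{thm:general}
Let $p^*$ be completely mixed with $J_0$ invertible, and let $\tau$ be sufficiently small. If $J_0$ has no positive real eigenvalue, then the infimum $m^*$ of the memories that stabilize $\bar p^\tau$ satisfies
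\[
c\log^2(1/\tau)\le m^*\le C\log^2(1/\tau),
\]
with constants independent of $\tau$. If $J_0$ has a positive eigenvalue of odd algebraic multiplicity, then no kernel stabilizes $\bar p^\tau$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:lin}, the question is whether $W/\tau$ omits the reciprocals of the eigenvalues of $J_\tau$.

For the lower bound, note that $J_0$ has zero diagonal blocks, and hence zero trace. Being invertible, it has two distinct nonzero eigenvalues. For a stabilizing kernel, $W/\tau$ thus omits two values $a_1,a_2$ that have distinct finite limits as $\tau\to0$. Schottky's theorem, in the form of \cite{ahl}, states that an analytic $f$ omitting $0$ and $1$ in the disc satisfies
\[
\log|f(z)|\le\frac{1+|z|}{1-|z|}\big(7+\log^+|f(0)|\big).
\]
Apply it to $f=(W/\tau-a_1)/(a_2-a_1)$. With (\ref{jensen}), we get $\log(1/\tau)\le ms+C/s$ for $0<s\le1$. The choice $s=m^{-1/2}$ proves the bound.

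For the upper bound, the reciprocals lie in a fixed compact set $\mathcal E\subset\mathbb C\setminus[0,\infty)$. Choose $\alpha\in(0,1)$ so small that $\mathcal E$ misses the sector $\{y:|\arg(y+\alpha)|\le2\alpha\}$. For $0<\epsilon\le1$, put
\[
F(z)=\alpha\big(\zeta^\alpha e^{\epsilon(\zeta-1)}-1\big),\qquad\zeta=\frac1{1-z}.
\]
This function has nonnegative coefficients, and $F(0)=0$. In the disc $\re\zeta>1/2$, so $|F+\alpha|\ge\alpha|\zeta|^\alpha e^{-1/2}$. Hence there is $R$, independent of $\epsilon$, such that $F\notin\mathcal E$ when $|\zeta|\ge R$. When $|\zeta|<R$,
\[
|\arg(F+\alpha)|\le\alpha\pi/2+\epsilon R\le2\alpha ,
\]
provided $\epsilon$ is small. For such a fixed $\epsilon$, $F$ omits $\mathcal E$, and its dilation with $F(\rho)=1/\tau$ is stabilizing. At $z=\rho$ we have $\zeta=O(\log(1/\tau))$, and
\[
m\le(1+\alpha\tau)(\alpha\zeta+\epsilon\zeta^2)=O(\log^2(1/\tau)).
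\]

Finally, a positive eigenvalue of odd multiplicity persists under small real perturbations. So $D\beta^\tau(\bar p^\tau)$ has a real eigenvalue $\mu>1$, and every $W$ takes the value $1/\mu$ on $(0,1)$.
\end{proof}

\begin{remark}
The last assertion is a form of the odd number limitation of delayed feedback \cite{ush}. The first assertion covers the games of Shapley and Jordan (see \cite{sa}), where $J_0$ has no eigenvalue in $[0,\infty)$ and has one of argument $\pi/3$. For small $\tau$, exponential smoothing is unstable in these games at every step size, because $|1-\eta+\eta\mu|>1$ when $\re\mu>1$.
\end{remark}

\section{Stochastic Fictitious Play from an Empty History}\label{sec:sampled}

Short memory remains possible when actions are sampled and play does not begin near the equilibrium. We return to Assumption \ref{as}, with $\tau_1=\tau_2=\tau$. At time $k\ge0$ the players compute the scores
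\begin{equation}\label{score}
y(k)=\frac1\tau\sum_{j=1}^kw_jM(v(k-j)-p^*),
\end{equation}
where $M=\big(\begin{smallmatrix}0&-A\\B&0\end{smallmatrix}\big)$. Player $i$ then draws $v_i(k)=1$ with probability $p_i(k)=\sigma(y_i(k))$. Each score is a weighted sum of that player's own payoff advantages against the observed actions. Rounds before time $0$ contribute nothing, so $y(0)=0$.

\begin{theorem}\label{thm:sampled}
Fix payoffs satisfying Assumption \ref{as}, and $\epsilon>0$. There are $c,C>0$ such that, for all $\tau,h\in(0,c)$, some kernel with $m\le Ch^{-1}\log^2(1/\tau)$ has the following property. For every $N$, with probability at least $1-Ne^{-c/h}$, the process (\ref{score}) satisfies $|y(k)|\le C$ for $k\le N$, and
\[
|p(k)-p^*|\le\epsilon\qquad\text{for }C/h\le k\le N .
\]
\end{theorem}

\begin{proof}
Let $\nu\in(0,1)$ be a small constant, chosen below. Suppose that $\tau<\nu$ and $h\le\nu^2$. Put $\omega=h\nu^2$ and
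\[
Z(z)=\frac{\omega z}{1-(1-\omega)z},\qquad L(z)=\frac{e^{z/(1-z)}}{(1-z)^2}.
\]
Define $\rho\in(0,1)$ by $L(\rho)=\nu/\tau$, and set
\[
W(z)=\frac{\tau hz}{1-(1-h\nu)z}\,L(\rho Z(z)).
\]
This generates a kernel. With $\zeta=1/(1-\rho)\le1+\log(1/\tau)$, its memory is $1/(h\nu)+\rho(2\zeta+\zeta^2)/\omega$, as required.

The derivative of $1/L$ is bounded in the disc. By Parseval's identity and the Cauchy--Schwarz inequality, $1-1/L=\sum_{n\ge1}e_nz^n$ has summable coefficients. Let power series act by convolution on sequences that vanish before time $0$, and put
\[
d=\sum_{n\ge1}e_n\rho^nZ^ny .
\]
Then $x=y-d=L(\rho Z)^{-1}y$ satisfies
\[
x(k+1)=(1-h\nu)x(k)+hM(v(k)-p^*).
\]

We use the usual relative entropy Lyapunov function (see, e.g., \cite{lps}) with a correction for $d$. Let $\sigma(y_i^*)=p_i^*$, $D=\operatorname{diag}(B,A)$, and
\[
V(y)=\sum_iD_{ii}\int_{y_i^*}^{y_i}(\sigma(t)-p_i^*)\,dt .
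\]
This function is nonnegative, strictly convex and coercive, with bounded Hessian. Its gradient is $Dq$, where $q_i=\sigma(y_i)-p_i^*$. Convexity and the skew symmetry of $DM$ give
\[
\langle Dq,y-y^*\rangle\ge V(y),\qquad\langle Dq,Mq\rangle=0 .
\]

Let $R=\max\{|y|:V(y)\le V(0)+1\}$, and let $k_*$ be the first time at which $|y(k)|>R$. Until $\nu$ is fixed, constants depend only on the payoffs. Write $\Delta$ for the increment from $k$ to $k+1$, where $k<k_*$. Since $Z$ generates a kernel and $(1-z)Z=\omega z(1-Z)$, we have $d=O(1)$ and $\Delta d=O(\omega)$. With $\xi=v-p$, it follows that
\[
\Delta y=hM(q+\xi)-h\nu(y-d)+O(h\nu^2).
\]
Put $\Gamma=\langle DM^{-1}y,d-y^*\rangle$. Using $h^2\le h\nu^2$, we obtain
\begin{align*}
\Delta V\le{}&-h\nu V+h\nu\langle Dq,d-y^*\rangle\\
&+h\langle Dq,M\xi\rangle+O(h\nu^2),\\
\Delta\Gamma={}&h\langle D(q+\xi),d-y^*\rangle+O(h\nu).
\end{align*}
Let $X=V-\nu\Gamma$. Then $X=V+O(\nu)$ up to and including time $k_*$. The terms in $\langle Dq,d-y^*\rangle$ cancel, which leaves
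\[
X(k+1)\le(1-h\nu)X(k)+h\vartheta_k+O(h\nu^2).
\]
Here $\vartheta_k$ is linear in $\xi(k)$, with bounded coefficients determined by the past. Setting $\vartheta_k=0$ for $k\ge k_*$ gives a bounded martingale difference sequence. For $k\le k_*$, iteration yields
\begin{equation}\label{drift}
V(y(k))\le e^{-h\nu k}V(0)+C_0\nu+S_k,
\end{equation}
where $S_k=h\sum_{j<k}(1-h\nu)^{k-1-j}\vartheta_j$. The squares of these weights sum to at most $h/\nu$. By Azuma's inequality, $\Pr(S_k>\nu)\le e^{-c\nu^3/h}$.

Now fix $\nu$ so that $(C_0+1)\nu\le1$ and so that $V\le(C_0+2)\nu$ implies $|q|\le\epsilon$. With the stated probability, $S_k\le\nu$ for all $k\le N$. On this event (\ref{drift}) rules out $k_*\le N$. It also gives $|q(k)|\le\epsilon$ as soon as $e^{-h\nu k}V(0)\le\nu$.
\end{proof}

\begin{remark}
Taking $1/h$ to be a large multiple of $\log N$ gives memory $O(\log N\,\log^2(1/\tau))$ and failure probability at most $1/N$. For $k\ge2m$ we have $\sum_{j\le k}w_j\ge1/2$. The bound on $y(k)$ then places the normalized weighted average of the observed actions within $O(\tau)$ of $p^*$. Feedback cancels the sampling errors, much as it cancels rounding errors in exponentially accurate one-bit quantization \cite{gun}.
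\end{remark}

\section{Conclusions}\label{sec:concl}

For two-action security games, the memory that a common time-invariant update needs for local stability is asymptotically $(\log K)^2/\pi^3$. The linear cost in \cite{nab} comes from the exponential weights. Monotone weights, or stability at all smaller gains, cost order $\sqrt K$. We have not proved convergence from arbitrary histories for the short kernels, and the least memory that achieves it remains open. The sharp constant in Theorem \ref{thm:general} is also open.

\begin{thebibliography}{99}
\bibitem{nab} K.~C. Nguyen, T.~Alpcan, and T.~Ba\c{s}ar. Fictitious play with time-invariant frequency update for network security. arXiv:1006.3417, 2010.
\bibitem{sa} J.~S. Shamma and G.~Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{ts1} S.~A. Toonsi and J.~S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium -- except when they do. arXiv:2304.04282, 2023.
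\bibitem{ts2} S.~A. Toonsi and J.~S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
\bibitem{ags} H.~Abdelraouf, V.~Gupta, and J.~S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.
\bibitem{cwc} S.~Cen, Y.~Wei, and Y.~Chi. Fast policy extragradient methods for competitive games with entropy regularization. In \emph{NeurIPS}, 2021.
\bibitem{dhkks} D.~Dmitrishin, P.~Hagelstein, A.~Khamitova, A.~Korenovskyi, and A.~Stokolos. Fej\'er polynomials and control of nonlinear discrete systems. arXiv:1804.04537, 2018.
\bibitem{sol} A.~Solyanik. A-stabilization and the ranges of complex polynomials on the unit disk. arXiv:1701.04784, 2017.
\bibitem{tan} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{Int. J. Control}, 32, 1980.
\bibitem{wcjg} W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
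\bibitem{blo} V.~Blondel. \emph{Simultaneous Stabilization of Linear Systems}. Springer, 1994.
\bibitem{neh} Z.~Nehari. \emph{Conformal Mapping}. McGraw-Hill, 1952.
\bibitem{zag} D.~Zagier. Elliptic modular forms and their applications. In \emph{The 1-2-3 of Modular Forms}. Springer, 2008.
\bibitem{hay} W.~K. Hayman. A generalisation of Stirling's formula. \emph{J. Reine Angew. Math.}, 196, 1956.
\bibitem{ahl} L.~V. Ahlfors. An extension of Schwarz's lemma. \emph{Trans. Amer. Math. Soc.}, 43, 1938.
\bibitem{ush} T.~Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. \emph{IEEE Trans. Circuits Syst. I}, 43, 1996.
\bibitem{lps} S.~Leonardos, G.~Piliouras, and K.~Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. arXiv:2106.12928, 2021.
\bibitem{gun} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56, 2003.
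\end{thebibliography}

\end{document}
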